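# On the Critical Dimension for the Spectral Bias of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Siegel, Tan and Xu proved that the Hat activation removes the spectral bias of a shallow network in one dimension, and observed a similar effect in deep networks. We determine the spectral bias of randomly initialized deep networks with layer normalization, in every dimension and for essentially every Lipschitz activation $\sigma$. It is governed by one number,

$$d_\sigma=2\,\frac{\log\big(\operatorname{Var}\sigma(Z)/(\mathbb E\sigma'(Z))^2\big)}{\log\big(\mathbb E\sigma'(Z)^2/\operatorname{Var}\sigma(Z)\big)},\qquad Z\sim N(0,1).$$

With the best depth and width, gradient descent on the outer layer learns the frequencies up to $R$ on the $d$-sphere in order $R^{\max(d-d_\sigma,0)}$ steps. When all layers of a wide network are trained, the critical dimension is $d_\sigma+2$. The ReLU has $d_\sigma\approx1.62$. The Hat function centered at its peak has $d_\sigma=\infty$, and so removes the spectral bias in every dimension. For outer-layer training, depth $O(\log R)$ and width $O(R^d\log^2R)$ suffice, and this width is optimal up to the logarithms.

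## 1 Introduction

Gradient descent tends to fit the low frequencies of a target long before the high ones [15]. Hong, Siegel, Tan and Xu [8] traced this spectral bias to the mass matrix of the neurons. For $n$ equally spaced neurons on an interval, its condition number is of order $n^4$ for the ReLU and is bounded for the Hat function. Their theorems concern one hidden layer, one dimension and neurons placed by hand. Their most striking experiments concern deep, randomly initialized networks.

This leaves open which activations remove the spectral bias of deep networks, and in which dimensions. We answer this question by letting the depth grow with the frequency. A random network of depth $L$ resolves length scales down to $\chi^{-L/2}$, for an explicit $\chi>1$, much like a mesh refined $L$ times. Unlike finite elements, its features have correlations with a power-law tail, of exponent $d_\sigma$. A polynomial spectral bias survives exactly when the dimension exceeds this exponent.

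**Contributions**

1. We find the order of every eigenvalue below the resolution of the network, for the limiting mass operator and neural tangent kernel, uniformly in depth and frequency (Theorem 1).
2. We prove matching upper and lower bounds on the training time of finite networks (Theorems 3 and 4). For the outer layer, the lower bound holds at every width. For all layers, both bounds concern nonlinear gradient descent on wide networks.
3. We show that the bias can be removed in all dimensions if and only if $\mathbb E\sigma'(Z)=0$ (Corollary 1). The centered Hat function satisfies this condition, and no monotone activation does. Such networks reach the minimax regression rate, up to a logarithm, in logarithmically many steps (Corollary 2).

## 2 Related Work

The ReLU spectrum in [8] has been extended to shallow networks on balls [21] and spheres [12]. At fixed depth, and as the frequency tends to infinity, deep ReLU kernels have the same decay as shallow ones [5]. We treat the complementary range of frequencies, which grows exponentially with the depth. The exponents there are different and are not determined by the smoothness of $\sigma$.

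The correlation map and its chaotic phase were introduced in [6, 14, 17]. On a fixed finite data set, depth drives the normalized kernel matrices of any centered nonlinear activation to the identity [1]; see also [10, 19]. That limit does not detect the dimension of the data, and it holds for the ReLU and the Hat function alike. Yang and Salman [20] found that sigmoidal networks can lose their bias towards simple functions for suitable initializations. Exponential growth of spectral moments with depth was proved in [7].

Closest in method, Liang and Tran-Bach [11] identified deep kernels with generating functions of branching processes. In that language $d_\sigma/2$ is the Schröder constant, and the first estimate of Lemma 1 is of a classical type [4]. The three regimes of the top eigenvalue $\mu_0$ correspond to the transition for harmonic moments found by Ney and Vidyashankar [13]. Our finite-width arguments use Rudelson's inequality [16] and adapt the conditioning and linearization arguments of [2, 3]. To our knowledge, the frequency law, the critical dimensions for training and the sharp training times are new.

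## 3 Spectral Bias of Deep Neural Networks

### 3.1 Notion of Frequency

Inputs lie on the sphere $S^d\subset\mathbb R^{d+1}$, $d\ge1$, with the uniform probability measure. Frequency $k$ means spherical harmonics of degree $k$. The span $\mathcal P_R$ of the frequencies $0,\dots,R$ has dimension of order $R^d$.

We identify kernels with integral operators on $L^2(S^d)$. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $|\cdot|$ for the Euclidean norm. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and $\sigma$.

### 3.2 Spectral Bias

A network $f_\theta$ with initial weights $\theta_0$ is fitted to a target $u$ by gradient descent, with step size $\eta$, on

$$\tfrac12\|u-(f_\theta-f_{\theta_0})\|^2 .$$

We write $f_m=f_{\theta_m}-f_{\theta_0}$ for the function learned after $m$ steps. For a linear model with kernel $K$ we have $u-f_m=(I-\eta K)^mu$, and stability requires $\eta\le2/\|K\|$.

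We measure the spectral bias by the number of stable steps needed to learn $\mathcal P_R$ to a fixed relative accuracy. The bias *can be removed* if a choice of depth and width makes this number bounded in $R$.

## 4 Spectral Analysis of Deep Neural Networks

### 4.1 Preliminaries

The activation $\sigma$ is not affine. It is the primitive of a bounded Borel function $\sigma'$ satisfying

$$\mathbb E\operatorname{osc}_\tau(Z)\le C\tau\quad(\tau>0),\qquad \operatorname{osc}_\tau(z)=\sup_{|z'-z|\le\tau}|\sigma'(z')-\sigma'(z)|. \tag{1}$$

This holds whenever $\sigma'$ is bounded and Lipschitz apart from finitely many jumps. It covers the ReLU, GELU, tanh, sine and $\operatorname{Hat}(z)=\max(0,1-|z-1|)$. A fixed gain and bias can be absorbed into $\sigma$.

The network has $L\ge1$ hidden layers of width $n\ge2$:

$$h^0(x)=\frac{(x,1)}{\sqrt2},\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\frac{P\sigma(z^\ell)}{|P\sigma(z^\ell)|},\qquad f_\theta=a\cdot h^L. \tag{2}$$

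Here $P$ subtracts the mean of the coordinates, so that (2) uses layer normalization. If the denominator vanishes, $h^\ell$ is a fixed unit vector. The entries of $\theta=(W^1,\dots,W^L,a)$ are initially independent standard Gaussians. Since (2) is unchanged by centering and rescaling $\sigma$, we assume $\mathbb E\sigma(Z)=0$ and $\mathbb E\sigma(Z)^2=1$.

For standard Gaussians $X,Y$ with correlation $s$, the Hermite expansion gives [6]

$$\kappa(s):=\mathbb E\sigma(X)\sigma(Y)=\sum_{j\ge1}p_js^j,\qquad \kappa'(s)=\mathbb E\sigma'(X)\sigma'(Y),$$

where $p_j\ge0$ and $\sum p_j=1$. Put

$$p=\kappa'(0)=(\mathbb E\sigma'(Z))^2<1,\qquad \chi=\kappa'(1)=\mathbb E\sigma'(Z)^2>1 .$$

The *critical dimension* and the *resolution* are

$$d_\sigma=\frac{2\log(1/p)}{\log\chi}\in(0,\infty],\qquad H=\chi^{L/2}. \tag{3}$$

The mass matrix of the last hidden layer is $M=\int h^L(x)h^L(x)^T\,dx$. It has the same nonzero eigenvalues as the kernel $K(x,y)=h^L(x)\cdot h^L(y)$, which drives the training of $a$.

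Let $t=(1+x\cdot y)/2$. Define $\kappa_0(t)=\Theta_0(t)=t$ and

$$\kappa_{\ell+1}=\kappa(\kappa_\ell),\qquad \Theta_{\ell+1}=\kappa'(\kappa_\ell)\,\Theta_\ell+\kappa_{\ell+1}. \tag{4}$$

Then $\kappa_L$ is the infinite-width limit of $K$, and $\Theta_L$ is the neural tangent kernel [9]. Let $\mu_k$ and $\nu_k$ be their respective eigenvalues at frequency $k$. Both sequences are nonincreasing (Lemma 2). All proofs are in the Appendix.

### 4.2 Eigenvalues of Deep Networks

Let $G_\gamma(s)$ equal $1$, $\log s$ or $s^\gamma$ according as $-\infty\le\gamma<0$, $\gamma=0$ or $\gamma>0$.

**Theorem 1.** *There is $c_0\in(0,\frac12]$ such that, for all $L$ and all $k\ge0$ with $k+1\le c_0H$,*

$$\mu_k\asymp H^{-d}\,G_{d-d_\sigma}\Big(\frac H{k+1}\Big),\qquad \nu_k\asymp H^{2-d}\,G_{d-d_\sigma-2}\Big(\frac H{k+1}\Big)+L\mu_k .$$

For $d<d_\sigma$ all these $\mu_k$ are of order $H^{-d}$, as for a finite element mass matrix with mesh size $1/H$. For $d>d_\sigma$ they decay like $k^{d_\sigma-d}$, however deep the network is.

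The next theorem shows that, despite the chaos in the hidden layers, $K$ concentrates essentially as well as an average of $n$ independent features.

**Theorem 2.** *For $L\le n$,*

$$\mathbb E\|K-\kappa_L\|\lesssim\sqrt{\frac{\mu_0\log^2n}{n}}+\frac{\log^2n}{n}.$$

### 4.3 Training the Outer Layer

From now on $R\ge2$ is an integer and $\varepsilon,\delta\in(0,\frac12]$. Put $T_{\rm out}(R)=R^{\max(d-d_\sigma,0)}$.

**Theorem 3.** *Suppose that only $a$ is trained.*

*(a) Let $L$ be the least depth with $c_0H\ge R+1$, or with $c_0H\ge(R+1)^2$ if $d=d_\sigma$. Let $\eta=1/(2\mu_0)$ and*

$$n/\log^2n\ge C(\varepsilon\delta)^{-2}H^d\,T_{\rm out}(R).$$

*With probability at least $1-\delta$, for all $u\in\mathcal P_R$ and all $m$,*

$$\|u-f_m\|\le\big(e^{-cm/T_{\rm out}(R)}+\varepsilon\big)\|u\| .$$

*On the same event, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $M$ satisfy*

$$\lambda_1/\lambda_j\asymp j^{\max(1-d_\sigma/d,\,0)},\qquad j\le\dim\mathcal P_R .$$

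*(b) Let $d>d_\sigma$. Take any width $n$, any depth $L\le n$ and any harmonic $u$ of degree $R$ with $\|u\|=1$. With probability at least $1-\delta$, for every $\eta\le2/\|K\|$,*

$$\|u-f_m\|>\tfrac12\quad\text{for all }m\le c\,\delta^3\,T_{\rm out}(R).$$

For $d<d_\sigma$ and fixed $\varepsilon,\delta$, part (a) needs width $O(R^d\log^2R)$. No choice of fewer than $\dim\mathcal P_R\asymp R^d$ features can work, since some nonzero $u\in\mathcal P_R$ would be orthogonal to all of them.

### 4.4 Training All Layers

Put $T_{\rm all}(R)=1$ if $d\le d_\sigma+2$, and $T_{\rm all}(R)=R^{d-d_\sigma-2}\log R$ otherwise.

**Theorem 4.** *Suppose that all weights are trained with a common step size.*

*(a) Let $L$ be the least depth with $c_0H\ge(R+1)^2$. Let $\eta=1/\nu_0$ and $n\ge(R/(\varepsilon\delta))^C$. With probability at least $1-\delta$, every $u\in\mathcal P_R$ with $\|u\|\le1$ satisfies*

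$$\|u-f_m\|\le\varepsilon\quad\text{for }m=\lceil C\,T_{\rm all}(R)\log(1/\varepsilon)\rceil .$$

*(b) Let $d>d_\sigma+2$. Take any depth $L$ and any width $n\ge(2^LR/\delta)^C$. With probability at least $1-\delta$, for every $\eta\le2/\nu_0$ and every harmonic $u$ of degree $R$ with $\|u\|=1$,*

$$\|u-f_m\|>\tfrac12\quad\text{for all }m\le c\,T_{\rm all}(R).$$

Since $d_\sigma=\infty$ exactly when $p=0$, Theorems 3 and 4 give the following.

**Corollary 1.** *In the setting of Theorem 3 the spectral bias can be removed if and only if $d\le d_\sigma$. In that of Theorem 4 it can be removed if and only if $d\le d_\sigma+2$. In both, it can be removed in every dimension if and only if $\mathbb E\sigma'(Z)=0$.*

### 4.5 Discussion

Evaluating (3) gives the following values, where $\lambda>0$.

| $\sigma(z)$ | $d_\sigma$ |
|---|---|
| $\tanh z$ | $\approx0.88$ |
| $\operatorname{Hat}(z)$ | $\approx1.16$ |
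| $\operatorname{ReLU}(z)$ | $2\log(2-2/\pi)/\log(\pi/(\pi-1))\approx1.62$ |
| $\sin\lambda z$ | $2\log(\lambda^{-2}\sinh\lambda^2)/\log(\lambda^2\coth\lambda^2)$ |
| $\operatorname{Hat}(\lambda z+1)$ | $\infty$ |

In a deep network, then, the useful property of the Hat function is its symmetry about the peak. Compact support is not enough, and the absolute value also has $d_\sigma=\infty$. The table also bears on the question about sinusoidal networks raised in [8]: the critical dimension of the sine is finite, but tends to infinity with the gain.

The spectral bias is often credited for generalization. Removing it below the resolution does not harm generalization, because the depth takes over the role of the regularization parameter.

**Corollary 2.** *Let $d<d_\sigma$, $s>0$ and $\|u\|_{H^s(S^d)}\le1$, where $H^s$ is the Sobolev space. We observe $u$ at $N$ independent uniform points, with independent centered noise of variance at most one. Choose $L$ and $\eta$ as in Theorem 3(a) with $R=\lceil N^{1/(2s+d)}\rceil$, and let $n/\log^2n\ge C_s\delta^{-2}N$. For $N\ge N_0(d,\sigma,s,\delta)$, running $m=\lceil C_s\log N\rceil$ outer-layer gradient steps on the empirical squared loss gives a function $\hat f_m$ with*

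$$\|\hat f_m-u\|\le C_s\delta^{-1}N^{-s/(2s+d)}\log N$$

*with probability at least $1-3\delta$.*

Up to the logarithm, this is the minimax rate [18].

Finally, consider networks without normalization, at infinite width and at a fixed point of the variance map [14, 17]. Their kernels obey (4) with $\kappa(s)=\beta^2+\mathbb E\sigma(X)\sigma(Y)$ and $\kappa(1)=1$. Here $\beta^2$ is the bias variance and $\sigma$ need not be centered. If $\kappa(0)=0$, Theorem 1 applies as it stands. The rest of the chaotic phase is covered by the next result.

**Proposition 1.** *Suppose that $\kappa(0)>0$ and $\chi=\kappa'(1)>1$. Let $q$ be the fixed point of $\kappa$ in $(0,1)$, and use $p=\kappa'(q)$ in (3). Then Theorem 1 holds for $k\ge1$, while $\mu_0\asymp1$ and $\nu_0\asymp1+\nu_1$.*

For $d\le2$ the tangent spectrum of such a network is thus flat up to frequency $c_0H$, whatever the activation. For $d\ge3$ the constant function dominates. An unnormalized ReLU network always has $\chi\le1$. This suggests that the flat spectrum in Experiment 3 of [8], which has $d=1$ and large initial Hat weights, is an effect of the chaotic phase.

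## 5 Conclusion

The spectral bias of a deep random network is determined by comparing the dimension of the data with one explicit functional of the activation. For the centered Hat function, the finite element picture of [8] extends to every dimension, with depth in place of mesh refinement.

Our constants depend on $d$. Theorem 4 concerns networks wide enough to stay near their linearization, and its width exponent is not optimized. Whether narrower networks can beat $T_{\rm all}$ by learning features remains open.

## A Appendix

Throughout we write

$$\alpha=d_\sigma/2,\qquad t_\ell=\kappa_\ell(t),\qquad v=\frac1{1-t},\qquad \Lambda=1+\log v .$$

Thus $p=\chi^{-\alpha}$. For independent uniform $x,y$, the variable $t$ has the $\mathrm{Beta}(d/2,d/2)$ law. Hence $\{v>V\}$ has measure $\asymp V^{-d/2}$ for $V\ge1$.

### A.1 The profile of the kernels

For $s,s'\in[-1,1]$ we have

$$|\kappa'(s)-p|\le\chi|s|,\qquad |\kappa'(s)-\kappa'(s')|\le C|s-s'|^{1/2}. \tag{5}$$

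The first bound follows from the power series. For the second, let $s\in[0,1]$. Write $X,Y=b_+Z\pm b_-Z'$, where $b_\pm^2=(1\pm s)/2$ and $Z'$ is an independent copy of $Z$. The density of $b_+Z$ is at most $\sqrt2$ times that of $Z$, so (1) gives

$$\chi-\kappa'(s)=\tfrac12\mathbb E(\sigma'(X)-\sigma'(Y))^2\lesssim\mathbb E\operatorname{osc}_{b_-|Z'|}(b_+Z)\lesssim\sqrt{1-s}.$$

If $s,s'$ have the same sign, apply $|s^j-s'^j|\le1-(1-|s-s'|)^j$ termwise to $\kappa'$. Otherwise split the interval at zero.

**Lemma 1.** *If $p>0$, then for $t\in[\frac12,1)$,*

$$\kappa_L(t)\asymp\min(1,v/\chi^L)^\alpha,\qquad \Theta_L(t)\asymp\big(L+\min(v,\chi^L)\big)\min(1,v/\chi^L)^\alpha .$$

*If $p=0$, the upper bounds hold with any fixed finite $\alpha>0$, and the lower bounds hold when also $v\ge\chi^L$. In both cases the upper bounds extend to $t\in[0,1)$.*

*Proof.* On $[0,1]$ we have $\kappa(s)\le ps+(1-p)s^2$. Hence $1-\kappa(s)\ge(1+c)(1-s)$ for $s\ge\frac12$, and $\kappa(s)\le(1-c)s$ for $s\le\frac12$. Let $j$ be the first index with $t_j\le\frac12$. Then $t_j\asymp1$, and geometric summation gives

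$$\sum_{\ell<j}\sqrt{1-t_\ell}+\sum_{\ell\ge j}t_\ell\le C. \tag{6}$$

By convexity and (5),

$$\max\big(\kappa'(\tfrac12),\,\chi-C\sqrt{1-t_\ell}\big)\le\kappa'(t_\ell)\le\frac{1-t_{\ell+1}}{1-t_\ell}\le\chi\qquad(\ell<j),$$

$$p\le\frac{t_{\ell+1}}{t_\ell}\le\kappa'(t_\ell)\le p+\chi t_\ell\qquad(\ell\ge j).$$

Let $p>0$. By (6), in a product of these factors over distinct indices we may replace each factor by $\chi$ or by $p$, respectively, at a bounded total cost. Therefore $\chi^j\asymp v$ and, for $0\le\ell\le L$,

$$t_\ell\prod_{i=\ell}^{L-1}\kappa'(t_i)\asymp p^{(L-j)_+}\,\chi^{(\min(j,L)-\ell)_+}.$$

The case $\ell=L$ is the estimate for $\kappa_L$. By (4), the sum of the left side over $\ell$ is $\Theta_L$, which gives the second estimate.

If $p=0$, replace $p$ by $\chi^{-\alpha}$ in the upper bounds. The lower bounds are unchanged when $j\ge L$. If $v\ge\chi^L$, then $L-j\le C$, and the boundedly many remaining factors are bounded below. The last assertion follows from monotonicity in $t$. ∎

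### A.2 Proof of Theorem 1 and Proposition 1

**Lemma 2.** *Let $F(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $F(1)<\infty$. Its eigenvalues $\lambda_k(F)$ are nonincreasing in the frequency $k$. Put $V_k=2(k+1)^2$ and*

$$I_F(V)=\int_V^\infty F(1-1/v)\,v^{-d/2-1}\,dv .$$

*Then for every $V\ge V_k$,*

$$c\,I_F(V)-CV^{-d/2}F(1-1/V_k)\le\lambda_k(F)\le C\,I_F(V_k).$$

*Proof.* Let $w$ be the density of $t$. By the Funk–Hecke and Rodrigues formulas,

$$\lambda_k(t^j)=\frac{(-1)^k}{(d/2)_k}\int_0^1t^j\,\frac{d^k}{dt^k}\big[t^k(1-t)^kw(t)\big]dt=\lambda_0(t^j)\prod_{i=0}^{k-1}\frac{j-i}{j+i+d}.$$

Here $(d/2)_k$ is the rising factorial, and the second equality follows from $k$ integrations by parts. Also $\lambda_0(t^j)\asymp(j+1)^{-d/2}$.

The product is nonnegative and nonincreasing in $k$. It vanishes for $j<k$, is at most $\exp(-k^2/(2j+d))$, and is at least $c$ for $j\ge V_k$. Thus $\lambda_k(t^j)\lesssim(j+V_k)^{-d/2}$ for all $j$, and $\lambda_k(t^j)\gtrsim(j+V)^{-d/2}$ for $j\ge V_k$.

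Sum these bounds against $a_j$. The claim follows from $I_{t^j}(V)\asymp(j+V)^{-d/2}$ and $\sum_{j<V_k}a_j\le4F(1-1/V_k)$. ∎

*Proof of Theorem 1.* Let $F$ be $\kappa_L$ or $\Theta_L$. Let $\bar F(v)$ be the corresponding right side in Lemma 1, which is nondecreasing in $v$, and put $\bar I(V)=\int_V^\infty\bar F(v)v^{-d/2-1}dv$. The two lemmas give $\lambda_k(F)\lesssim\bar I(V_k)$.

Suppose that $p>0$ and $V=AV_k\le H^2$, with $A\ge1$. Then

$$V^{-d/2}F(1-1/V_k)\lesssim A^{-\alpha}V^{-d/2}\bar F(V)\lesssim A^{-\alpha}\bar I(V).$$

Fix $A$ large and then $c_0$ small. Lemma 2 gives $\lambda_k(F)\gtrsim\bar I(V)\ge A^{-d/2}\bar I(V_k)$. Hence $\lambda_k(F)\asymp\bar I(V_k)$. It remains to use

$$\int_{V_k}^\infty\min(1,v/H^2)^{\gamma}\,v^{-d/2-1}dv\asymp H^{-d}G_{d-2\gamma}\Big(\frac H{k+1}\Big)$$

with $\gamma=\alpha$ and $\gamma=\alpha+1$.

If $p=0$, the upper bounds with $\alpha=d$ give $\mu_k\lesssim H^{-d}$ and $\nu_k\lesssim H^{2-d}$. For the lower bounds take $V=H^2$ in Lemma 2. The positive term is of order $H^{-d}$, respectively $H^{2-d}$. The ratio of the negative term to it is $O((V_k/H^2)^d)$, which is small when $c_0$ is small. ∎

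*Proof of Proposition 1.* We use the Harris–Sevastyanov transform [4],

$$\tilde\kappa(s)=\frac{\kappa(q+(1-q)s)-q}{1-q}.$$

It has nonnegative coefficients, fixes $0$ and $1$ with slopes $p\in(0,1)$ and $\chi$, and satisfies (5). So Lemma 1 applies to the kernels $\tilde\kappa_\ell,\tilde\Theta_\ell$ that it generates.

Let $t=q+(1-q)s$ with $s\ge\frac12$, and put $o_\ell=\kappa_\ell(0)$. Then $t_\ell-q=(1-q)\tilde\kappa_\ell(s)\gtrsim p^\ell$. Moreover $0\le q-o_\ell\le p^\ell$ and $\Theta_\ell(0)\le1/(1-p)$. In particular $t_\ell-o_\ell\asymp\tilde\kappa_\ell(s)$.

The difference $\Delta_\ell=\Theta_\ell(t)-\Theta_\ell(0)$ satisfies

$$\Delta_{\ell+1}-\kappa'(t_\ell)\Delta_\ell=t_{\ell+1}-o_{\ell+1}+\big(\kappa'(t_\ell)-\kappa'(o_\ell)\big)\Theta_\ell(0)\asymp\tilde\kappa_{\ell+1}(s).$$

Here we used $0\le\kappa'(t_\ell)-\kappa'(o_\ell)\lesssim t_\ell-o_\ell$, which holds because $o_\ell\le q<1$. Since $\kappa'(t_\ell)=\tilde\kappa'(\tilde\kappa_\ell(s))$, we obtain $\Delta_L\asymp\tilde\Theta_L(s)$.

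Thus for $F=\kappa_L$ or $\Theta_L$, the series $F-F(0)$ satisfies the upper bounds of Lemma 1 everywhere, and the lower bounds for $v\ge2/(1-q)$. This is all that the preceding proof uses, once $A$ is large. The constant $F(0)\asymp1$ affects only the frequency $k=0$. ∎

### A.3 Proof of Theorem 2

Put $\rho_\ell(x,y)=h^\ell(x)\cdot h^\ell(y)$ and $e_\ell=\rho_\ell-t_\ell$. For a random variable $X$, write $[X]_r=(\mathbb E|X|^r)^{1/r}$.

Fix $x\ne y$ and condition on the first $\ell$ layers. The pairs $A_i=\sigma(z_i^{\ell+1}(x))$, $B_i=\sigma(z_i^{\ell+1}(y))$ are then independent and identically distributed, with $\mathbb EA_iB_i=\kappa(\rho_\ell)$. Denote empirical means by bars, and empirical standard deviations by $s_A$, $s_B$ and $s_{A-B}$. We have

$$\overline{AB}=s_As_B\,\rho_{\ell+1}+\bar A\bar B,\qquad 2s_As_B(1-\rho_{\ell+1})=s_{A-B}^2-(s_A-s_B)^2. \tag{7}$$

Although $\kappa$ expands distances near $1$, it does not expand them in the coordinate $-\log(1-s)$. This prevents the errors from growing exponentially with the depth.

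**Lemma 3.** *For $\ell\le n$ we have $[e_\ell(x,y)]_4\lesssim\Lambda/\sqrt n$.*

*Proof.* Suppose that $\rho_\ell\in[-\frac12,1)$, and put $\Delta=2(1-\kappa(\rho_\ell))$. Then $\Delta\ge2(1-|\rho_\ell|)\gtrsim1-\rho_\ell$. The variables $(A_i-B_i)/\sqrt\Delta$ have mean zero and variance one, and are uncorrelated with $A_i+B_i$. Each of their moments is bounded, because $\sigma$ is Lipschitz. Define

$$\zeta_{\ell+1}=|s_A^2-1|+|s_B^2-1|+\Big|\frac{s_{A-B}^2}{\Delta}-1\Big|+\frac{|s_A^2-s_B^2|}{\sqrt\Delta},$$

and set $\zeta_{\ell+1}=0$ for other values of $\rho_\ell$. The Marcinkiewicz–Zygmund inequality gives $[\zeta_{\ell+1}]_r\le C_r/\sqrt n$ for each $r$.

Let $\psi(s)=-\log(1-s)$ and $\Phi=\psi\circ\kappa\circ\psi^{-1}$. If $\rho_\ell\in[-\frac12,1)$ and $\zeta_{\ell+1}$ is small, the second identity in (7) gives

$$|\psi(\rho_{\ell+1})-\Phi(\psi(\rho_\ell))|\le C\zeta_{\ell+1}. \tag{8}$$

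For $s\in[0,1)$, convexity gives

$$0\le\Phi'(\psi(s))=\frac{(1-s)\kappa'(s)}{1-\kappa(s)}\le1 .$$

Also $\Phi(0)=0$ and $\Phi'(0)=p$. Fix a small $b>0$ such that $|\Phi'|\le\gamma:=(1+p)/2$ on $[-b,b]$. Then $0\le\Phi(w)\le w-(1-\gamma)b$ for $w\ge b$.

Consider the event that every $\zeta_i$, $i\le\ell$, is small enough for (8) to hold with right side at most $(1-\gamma)b/2$. By the sixth-moment bound, its complement has probability $O(n^{-2})$, and so contributes $O(n^{-1/2})$ to $[e_\ell]_4$.

On this event the sequences $\psi(\rho_i)$ and $\psi(t_i)$ start at $\log v$ and stay in $[-b,\infty)$. Both lie in $[-b,b]$ from a deterministic index $i_0\le C\Lambda$ onwards. Therefore

$$|e_\ell|\lesssim|\psi(\rho_\ell)-\psi(t_\ell)|\lesssim\sum_{i\le\min(i_0,\ell)}\zeta_i+\sum_{i_0<i\le\ell}\gamma^{\ell-i}\zeta_i .$$

Taking fourth moments proves the lemma. ∎

An entrywise estimate is too weak for Theorem 2, so we separate the linear part of the error. Put $\xi_{\ell+1}=\overline{AB}-\kappa(\rho_\ell)$, which has conditional mean zero. By (7), we have $e_0=0$ and

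$$e_{\ell+1}=p\,e_\ell+\xi_{\ell+1}+r_\ell, \tag{9}$$

$$r_\ell=\rho_{\ell+1}(1-s_As_B)-\bar A\bar B+\big(\kappa(\rho_\ell)-\kappa(t_\ell)-p\,e_\ell\big).$$

By (5), the last bracket is at most $\chi(t_\ell+|e_\ell|)|e_\ell|$ in absolute value. Lemma 3 and the Cauchy–Schwarz inequality give, for $\ell<n$,

$$[r_\ell(x,y)]_2\lesssim\frac{t_\ell\Lambda}{\sqrt n}+\frac{\Lambda^2}n. \tag{10}$$

We use Rudelson's inequality in the following form. If $\phi_1,\dots,\phi_n$ are independent copies of a random vector in a Hilbert space, $\Sigma=\mathbb E\,\phi_1\otimes\phi_1$ and $b=\mathbb E\max_i\|\phi_i\|^2$, then

$$\mathbb E\Big\|\frac1n\sum_i\phi_i\otimes\phi_i-\Sigma\Big\|\le C\Big(\sqrt{\frac{b\|\Sigma\|\log n}n}+\frac{b\log n}n\Big). \tag{11}$$

This follows by symmetrization from the lemma of [16], applied in the span of the $\phi_i$.

*Proof of Theorem 2.* Put $\omega=(\log^2n)/n$, $E_\ell=\mathbb E\|e_\ell\|$ and $\mu^{(\ell)}=\|\kappa_\ell\|=\iint t_\ell$.

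Splitting the integral at $\Lambda=C\log n$ gives $\iint t_\ell^2\Lambda^2\lesssim\mu^{(\ell)}\log^2n+1/n$. We bound the operator norm by the Hilbert–Schmidt norm and use (10) to get

$$\mathbb E\|r_\ell\|\lesssim\sqrt{\omega\mu^{(\ell)}}+\omega .$$

Next apply (11), conditionally on the first $\ell$ layers, to $\phi_i=\sigma(z_i^{\ell+1}(\cdot))$. Jensen's inequality gives $\mathbb Ee^{c\|\phi_i\|^2}\le C$, so $b\lesssim\log n$.

The covariance operator is $\kappa(\rho_\ell)=\sum p_j\rho_\ell^j$, with pointwise powers. Its norm is at most $\|\rho_\ell\|$. Indeed, write $\rho_\ell^{j-1}(x,y)=\sum_ig_i(x)g_i(y)$ with $\sum_ig_i^2=1$. Then

$$\langle\rho_\ell^jf,f\rangle=\sum_i\langle\rho_\ell(g_if),g_if\rangle\le\|\rho_\ell\|\,\|f\|^2 .$$

Hence $\mathbb E\|\xi_{\ell+1}\|\lesssim\sqrt{\omega(\mu^{(\ell)}+E_\ell)}+\omega$. By (9) and Young's inequality, for every $p'>p$,

$$E_{\ell+1}\le p'E_\ell+C_{p'}\big(\sqrt{\omega\mu^{(\ell)}}+\omega\big).$$

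Put $\gamma=p$ if $p>0$, and $\gamma=\chi^{-d/2}$ if $p=0$. Then $\mu^{(\ell)}\lesssim\gamma^{\ell-L}\mu_0$ for $\ell\le L$. This follows from $\kappa(s)\ge ps$ in the first case and from Lemma 1 in the second. Choose $p'\in(p,\sqrt\gamma)$ and sum the geometric series. ∎

### A.4 Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3(a).* Theorem 1 gives $\mu_0/\mu_R\asymp T_{\rm out}(R)$ and $\mu_R\gtrsim H^{-d}$. By Theorem 2 and Markov's inequality, $\|K-\kappa_L\|\le\varepsilon\mu_R$ with probability at least $1-\delta$. On this event $I-\eta K$ is a contraction. For $u\in\mathcal P_R$, telescoping gives

$$\|(I-\eta K)^mu-(I-\eta\kappa_L)^mu\|\le\eta\varepsilon\mu_R\sum_{i\ge0}(1-\eta\mu_R)^i\|u\|=\varepsilon\|u\| .$$

This proves the error bound. The $j$-th eigenvalue of $\kappa_L$, counted with multiplicity, is $\mu_k$ with $(k+1)^d\asymp j$. Weyl's inequality and Theorem 1 give the claim about $M$. ∎

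*Proof of Theorem 3(b).* Here $p>0$ and $\alpha<d/2$. We bound $\langle Ku,u\rangle$ from above and $\|K\|$ from below.

Given $W^2,\dots,W^L$, the vector $h^L$ is a bounded function of $z^1$. The standard Gaussian vectors $z^1(x)$ and $z^1(y)$ have correlation $t$. By the Hermite expansion, $F(t)=\mathbb E\rho_L(x,y)$ is a power series with nonnegative coefficients. By (9), (10) and $t_\ell\lesssim\min(1,p^\ell v^\alpha)$,

$$F(t)\lesssim t_L+\sum_{\ell<L}p^{L-\ell}\Big(t_\ell^2+\frac{\Lambda^2}n\Big)\lesssim\Big(p^L+\frac1n\Big)v^\alpha .$$

Lemma 2 then gives

$$\mathbb E\langle Ku,u\rangle=\lambda_R(F)\lesssim\Big(p^L+\frac1n\Big)R^{d_\sigma-d}. \tag{12}$$

Since $K$ has trace one and rank at most $n$, we always have $\|K\|\ge1/n$. We also test $K$ on the constant function. Given the first $\ell$ layers, the variable $\int\sigma(z_i^{\ell+1}(x))\,dx$ is centered. It is a $C\|\rho_\ell\|^{1/2}$-Lipschitz function of the $i$-th row of $W^{\ell+1}$. By Gaussian concentration its fourth moment is $O(\|\rho_\ell\|^2)$, so

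$$\mathbb E|\langle\xi_{\ell+1}1,1\rangle|\lesssim n^{-1/2}\,\mathbb E\|\rho_\ell\|_{\rm HS}.$$

Moreover $\iint t_\ell^2\Lambda^2\lesssim p^\ell\iint v^\alpha\Lambda^2\lesssim p^\ell$. Lemma 3, (9) and (10) now yield

$$\mathbb E|\langle K1,1\rangle-\mu_0|\lesssim\sum_{\ell<L}p^{L-\ell}\Big(\sqrt{p^\ell/n}+\frac1n\Big)\lesssim\sqrt{p^L/n}+\frac1n .$$

We have $\mu_0\ge p^L/2$, because $\kappa_L(t)\ge p^Lt$. If $np^L\ge C\delta^{-2}$, it follows that $\|K\|\ge p^L/4$ with probability at least $1-\delta/2$. Otherwise we use $\|K\|\ge1/n$. In both cases $\|K\|\gtrsim\delta^2(p^L+1/n)$ with probability at least $1-\delta/2$.

Together with (12) and Markov's inequality, this gives $\langle Ku,u\rangle\lesssim\delta^{-3}R^{d_\sigma-d}\|K\|$ with probability at least $1-\delta$. Finally $1-(1-s)^m\le ms$ on $[0,2]$. Thus $\langle f_m,u\rangle\le m\eta\langle Ku,u\rangle<\frac12$ in the stated range of $m$. ∎

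*Proof of Corollary 2.* Condition on the event in the proof of Theorem 3(a), with $\varepsilon=R^{-s}/2$. Since $u$ is within $C_sR^{-s}$ of $\mathcal P_R$, the population iterate satisfies $\|u-f_m\|\le C_sR^{-s}$.

Write $f_j=a_j\cdot h^L$ and $\hat f_j=\hat a_j\cdot h^L$, and let $\hat M$ be the empirical mass matrix. Since $|h^L|=1$ and $\mu_0\asymp R^{-d}$, inequality (11) gives $\eta\|\hat M\|\le2$ with probability at least $1-\delta$ for large $N$. We have

$$\hat a_{j+1}-a_{j+1}=(I-\eta\hat M)(\hat a_j-a_j)+\eta g_j,$$

where $g_j$ is the centered empirical mean of $(y-f_j(x))h^L(x)$ over the observations $(x,y)$. It satisfies $\mathbb E|g_j|^2\le(\|u-f_j\|^2+1)/N\le2/N$. Outside a further event of probability $\delta$,

$$\|\hat f_m-f_m\|\le\|M\|^{1/2}\eta\sum_{j<m}|g_j|\lesssim\delta^{-1}m\sqrt{R^d/N}.$$

The choice of $R$ and $m$ completes the proof. ∎

### A.5 Proof of Theorem 4

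Let $J_\theta$ map a weight perturbation $\dot\theta$ to the function $\nabla_\theta f_\theta\cdot\dot\theta\in L^2(S^d)$. Gradients are computed by the chain rule with the given $\sigma'$. Put

$$s_\ell=\frac{|P\sigma(z^\ell)|}{\sqrt n},\quad U^\ell=\frac{W^\ell}{\sqrt n},\quad D^\ell=\operatorname{diag}\sigma'(z^\ell),\quad Q^\ell=\frac{P-h^\ell(h^\ell)^T}{s_\ell},$$

and $B^\ell=Q^LD^LU^L\cdots U^{\ell+1}Q^\ell D^\ell$. Then

$$\nabla_af=h^L,\qquad \nabla_{W^\ell}f=n^{-1/2}(B^\ell)^Ta\,(h^{\ell-1})^T. \tag{13}$$

Let $\mathcal G$ be the event that initially $\|U^\ell\|\le3$ and $s_\ell(x)\ge\frac12$ for all $\ell$ and $x$. It is independent of $a$.

**Lemma 4.** *If $r\ge1$ and $n\ge C^Lr^2$, then $\Pr(\mathcal G^c)\le C^Le^{-cn}$, and*

$$\mathbb E\,1_{\mathcal G}\|J_{\theta_0}J_{\theta_0}^*-\Theta_L\|^2\le\frac{C^L}{n^{1/2}},\qquad \mathbb E\,1_{\mathcal G}\sup_{|\theta-\theta_0|\le r}\|J_\theta-J_{\theta_0}\|^2\le\frac{C^Lr^2}{n^{1/6}}.$$

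*Proof.* **The event.** We have $\Pr(\|U^\ell\|>3)\le Ce^{-cn}$. By Bernstein's inequality, $\Pr(s_\ell(x)<\frac34)\le Ce^{-cn}$ for each fixed $x$. If the conditions of $\mathcal G$ hold below layer $\ell$ and $\|U^\ell\|\le3$, then $s_\ell$ is $C^\ell$-Lipschitz in $x$. A union bound over the layers, and over a net with $C^L$ points, proves the first claim.

**The initial kernel.** By (13), $J_{\theta_0}J_{\theta_0}^*$ has kernel

$$\rho_L+\sum_{\ell=1}^L\rho_{\ell-1}\,\tfrac1n\,a^TB^\ell(x)B^\ell(y)^Ta .$$

Fix $x\ne y$ and let $\operatorname{tr}_n=\frac1n\operatorname{tr}$. Each of the following replacements has mean square error at most $C^L/n$ on $\mathcal G$.

1. Replace the quadratic form in $a$ by its mean $\operatorname{tr}_n(B^\ell(x)B^\ell(y)^T)$. This uses $\|B^\ell\|\le C^L$.

2. Replace each $Q^j$ by $I$. The matrix $Q^j-s_j^{-1}I$ has rank and norm at most two, and $\mathbb E(s_j-1)^2\lesssim1/n$.

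3. Replace each $U^j$ by $\tilde U^j=U^j(I-\Pi)+U'\Pi$. Here $\Pi$ projects onto the span of $h^{j-1}(x)$ and $h^{j-1}(y)$, and $U'$ is a fresh copy of $U^j$. The change has rank at most two. Given the earlier layers, $\tilde U^j$ has the law of $U^j$ and is independent of the pair $(z^j(x),z^j(y))$, whose conditional law depends only on the previous pair. So the $\tilde U^j$ are independent of each other and of all these pairs. In particular, each fixed moment of $\prod_j(1+\|\tilde U^j\|)$ is at most $C^L$.

4. Remove the $\tilde U^j$ one at a time, starting from $j=L$. For $S$ independent of $\tilde U^j$, the variable $\operatorname{tr}_n(D^j(x)\tilde U^jS(\tilde U^j)^TD^j(y))$ is an average over the independent rows of $\tilde U^j$. Its conditional mean is $\operatorname{tr}_n(D^j(x)D^j(y))\operatorname{tr}_nS$, and its conditional variance is $O(\|S\|^2/n)$.

5. Replace each empirical average $\operatorname{tr}_n(D^j(x)D^j(y))$ by its conditional mean $\kappa'(\rho_{j-1})$.

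We arrive at $\sum_{\ell=0}^L\rho_\ell\prod_{i=\ell}^{L-1}\kappa'(\rho_i)$. By (5) and Lemma 3, its mean square distance from $\Theta_L(t)$ is at most $C^L\Lambda/\sqrt n$. Integrating in $x$ and $y$ bounds the Hilbert–Schmidt norm.

**Stability.** Work on $\mathcal G$, fix $x$, and let $\Delta$ denote the change from $\theta_0$ to $\theta$. Induction on $\ell$ shows that $s_\ell\ge\frac14$ at $\theta$, and that

$$|\Delta z^\ell|\le C^\ell r,\qquad |\Delta h^\ell|+|\Delta s_\ell|+\|\Delta Q^\ell\|+\|\Delta U^\ell\|\le C^\ell r/\sqrt n .$$

Telescope the product $(B^\ell)^Ta$, keeping the factors to the right of the changed one at $\theta_0$. By (13),

$$|\Delta\nabla_\theta f|\le\frac{C^L}{\sqrt n}\Big(r\Big(1+\frac{|a|}{\sqrt n}\Big)+\sum_j|(\Delta D^j)b^j|\Big),$$

where $a$ and $b^j=Q^j(U^{j+1})^T\cdots D^LQ^La$ are evaluated at $\theta_0$. Given the hidden weights, each coordinate of $b^j$ is a centered Gaussian of variance at most $C^L$.

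For $\tau>0$, at most $|\Delta z^j|^2/\tau^2$ coordinates of $z^j$ move by more than $\tau$. Hence

$$\frac1n\sum_i|\Delta D^j_{ii}|^4\lesssim\frac1n\sum_i\operatorname{osc}_\tau(z_i^j)+\frac{C^Lr^2}{n\tau^2},$$

where $z^j$ is evaluated at $\theta_0$. The right side does not depend on $\theta$. For $\tau=n^{-1/3}$, its mean is at most $C^Lr^2n^{-1/3}$ by (1). Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E\,1_{\mathcal G}\sup_\theta\tfrac1n|(\Delta D^j)b^j|^2\le C^Lr\,n^{-1/6}.$$

Integrating in $x$ finishes the proof. ∎

**Lemma 5.** *Let $m_0\ge1$ and $n\ge(2^Lm_0/(\varepsilon\delta))^C$. With probability at least $1-\delta$, for all $\|u\|\le1$, $\eta\le2/\nu_0$ and $m\le m_0$,*

$$\|(u-f_m)-(I-\eta\Theta_L)^mu\|\le\varepsilon .$$

*Proof.* By Lemma 1, $C^{-L}\le\nu_0\le C^L$. Put $\gamma=\varepsilon/(4m_0)$ and $r=1+6m_0\nu_0^{-1/2}$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta$,

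$$\|J_{\theta'}J_\theta^*-\Theta_L\|\le\gamma\nu_0\quad\text{whenever }|\theta-\theta_0|\le r\text{ and }|\theta'-\theta_0|\le r .$$

In particular $\|J_\theta\|^2\le2\nu_0$ in this ball.

Put $w_m=u-f_m$. As long as $\theta_m$ is in the ball and $\|w_m\|\le2$, the step $\eta J_{\theta_m}^*w_m$ has length at most $6\nu_0^{-1/2}$. Along a segment in the ball all preactivations are Lipschitz, so the chain rule holds almost everywhere on it. Thus

$$w_{m+1}=w_m-\eta\bar J_mJ_{\theta_m}^*w_m,$$

where $\bar J_m$ is the average of $J_\theta$ over the step. It follows that

$$\|w_{m+1}-(I-\eta\Theta_L)w_m\|\le2\gamma\|w_m\| .$$

Since $I-\eta\Theta_L$ is a contraction, induction shows that the first $m_0$ steps stay in the ball and that $\|w_m\|\le(1+2\gamma)^m\le2$. The accumulated error is at most $4\gamma m_0=\varepsilon$. ∎

*Proof of Theorem 4.* (a) Here $H\asymp R^2$ and $L\asymp\log R$. Theorem 1 gives the following three cases.

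- If $d<d_\sigma+2$, then $\nu_0\asymp\nu_R\asymp H^{2-d}$.
- If $d=d_\sigma+2$, then $\nu_0\asymp\nu_R\asymp H^{2-d}\log H$.
- If $d>d_\sigma+2$, then $\nu_0\asymp LH^{-d_\sigma}$ and $\nu_R\asymp H^{-d_\sigma}R^{d_\sigma+2-d}$.

In each case $\nu_0/\nu_R\asymp T_{\rm all}(R)$. Hence $\|(I-\eta\Theta_L)^mu\|\le\varepsilon/2$ for the stated $m$. Apply Lemma 5 with $\varepsilon/2$.

(b) By Lemma 1, $\Theta_L(t)\lesssim p^Lv^\alpha(L+\min(v,\chi^L))$. By (4), $\Theta_L(t)\ge(L+1)p^Lt$, so $\nu_0\gtrsim Lp^L$. The upper bound in Lemma 2 holds at every frequency, and gives

$$\frac{\nu_R}{\nu_0}\lesssim R^{d_\sigma-d}\Big(1+\frac{\min(R^2,\chi^L)}L\Big)\lesssim\frac{R^{d_\sigma+2-d}}{\log R}.$$

For the last step, consider $\chi^L\le R$ and $\chi^L>R$ separately. Hence $(1-\eta\nu_R)^m\ge\frac34$ for $m\le c\,T_{\rm all}(R)$. Lemma 5 with $\varepsilon=\frac18$ completes the proof. ∎
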